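# The Minimax Cost of Imitating One Expert Dataset at Every Prescribed Safety Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe imitation learning with a prescribed cost limit lets one expert dataset serve applications with different safety requirements. We determine how much interaction with the environment this reuse requires. Consider an unknown MDP with $S$ states, $A$ actions and a fixed number $m$ of costs. For each of $B$ cost limits, where $B$ may be infinite, the learner must return a safe policy that is within $\epsilon$ of the best safe imitator. We prove that the minimax number of episodes is

$$\frac{S}{\epsilon^2}\Big(A+\min\{B,\ \epsilon^{-m/2},\ SA\}\Big),$$

up to logarithms and polynomial factors in the horizon and the inverse feasibility margin. In particular, with one cost and many states, serving every limit has accuracy exponent $5/2$. The algorithm runs in polynomial time, has no burn-in term, and needs essentially no more demonstrations for all limits than for one. The lower bound holds even when the expert's occupancy measure and the costs are known exactly.

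## 1 Introduction

Imitation learning (IL) is often deployed under safety requirements that the demonstrator did not follow. The paper introducing Lagrangian Generative Adversarial Imitation Learning (LGAIL; Anonymous) formulates this as imitation under a prescribed cost limit, which may be stricter than the expert's. Its motivation is that limits change between applications, while demonstrations are expensive to collect again. For one limit, it proves an $\widetilde O(\epsilon^{-4})$ iteration bound for a regularized Lagrangian, assuming unbiased gradient estimates.

LGAIL reuses the demonstrations, but it returns to the environment and trains again for every limit. Alternatively, one can learn the whole transition model from about $S^2A/\epsilon^2$ episodes and then serve any limit by planning. It is natural to hope that neither expense is necessary. With known rewards, one batch of experience serves every weighting of a fixed number of objectives at the leading-order cost of a single weighting (Wu et al., 2021).

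We show that this hope fails for imitation, and we find the correct rate. Exploration costs $SA/\epsilon^2$ episodes and is paid once. Each limit then costs a further $S/\epsilon^2$ episodes, regardless of the number of actions. After $\min\{\epsilon^{-m/2},SA\}$ suitably chosen training runs, all other limits are free. Our contributions are as follows.

- We give an algorithm, Frontier-LGAIL, that attains this rate and satisfies every prescribed limit exactly (Theorem 1). For all limits, the best earlier bound we know is $S^2A/\epsilon^2$. Ours is smaller by a factor of up to $S$.
- We prove a matching lower bound (Theorem 2). Thus the exponent of $\epsilon$ must grow with the number of constraints, until learning the whole model becomes cheaper.
- We show that one stored sample of size linear in $S$ supports no-regret policy learning against adaptively chosen rewards (Lemma 3). This is what allows many adversarial training runs to share their exploration.

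## 2 Related Work

**Safe Reinforcement Learning (Safe RL).** Constrained MDPs are treated by Altman (1999), and policies conditioned on a variable limit by Yao et al. (2023). For convex objectives of the full occupancy measure, the bounds of Brantley et al. (2020) and Miryoosefi & Jin (2022) scale as $S^2A/\epsilon^2$. This is also the optimal rate of reward-free exploration (Jin et al., 2020; Ménard et al., 2021; Ridel & Cohen, 2026), which can be performed safely (Huang et al., 2023). For all linear combinations of $m+1$ known rewards, the leading term drops to order $mSA/\epsilon^2$ (Wu et al., 2021).

**Imitation Learning (IL) and Safe IL.** We use the game formulation of Syed & Schapire (2007) and Ho & Ermon (2016). With unknown tabular dynamics, Shani et al. (2022) and Xu et al. (2023) need order $S^2A/\epsilon^2$ episodes for one unconstrained task. Zhou et al. (2026) obtain faster rates for a different, doubly regularized criterion. Sheebaelhamd et al. (2026) learn Pareto-optimal policies offline from the datasets of several experts. Here the target policies need not have been demonstrated by anyone.

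**Techniques.** Our exploration combines staged Q-learning (Zhang et al., 2020), monotone updates (Strehl et al., 2006) and $1/n$ bonuses (Ménard et al., 2021). Our policy learner uses exponential weights at each state (Even-Dar et al., 2009), with a stability argument from delayed online learning (Cesa-Bianchi et al., 2016).

Regret of order $\sqrt S$ is known for loss sequences fixed in advance (Tiapkin et al., 2025; Li & Tsuchiya, 2026). The latter paper deliberately delays observed losses, an idea it credits to 2026 work of Kulkarni et al. We delay stored transitions, because a discriminator reacts to the policy.

The exponent $m/2$ is classical in the approximation of convex bodies (Dudley, 1974), and our grid is a Lagrangian form of Dudley's construction. The lower bound uses paired perturbations (Paninski, 2008) below a tree, as in Jin et al. (2020).

## 3 Preliminaries

**Constrained Markov Decision Process (CMDP).** We use the finite-horizon version of the LGAIL setting. There are $S$ states, $A\ge2$ actions, a horizon $H$ and an initial state $s_1$. A *triple* is an element $x=(h,s,a)$ of $\mathcal X=[H]\times\mathcal S\times\mathcal A$. It has a transition law $P(\cdot|x)$ and a cost vector $c(x)\in[0,1]^m$. Vector inequalities are coordinatewise, and $|\cdot|$ is the Euclidean norm.

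A *profile* is a function $q$ on $\mathcal X$ whose layers $q(h,\cdot,\cdot)$ are probability distributions, with the first layer supported on $s_1$. Write $q(h,s)=\sum_aq(h,s,a)$ and

$$\langle q,r\rangle=\frac1H\sum_xq(x)r(x),\qquad \|q\|=\frac1{2H}\sum_x|q(x)|.$$

The occupancy $\nu_\pi(h,s,a)=\Pr_\pi(s_h=s,a_h=a)$ of a policy is a profile. The policy's cost is $J(\pi)=\langle\nu_\pi,c\rangle\in[0,1]^m$. Policies may be randomized and history-dependent. Their occupancies form a polytope, and each is attained by a Markov policy (Altman, 1999).

**Generative Adversarial Imitation Learning (GAIL).** Given an expert profile $\nu_E$, the imitation gap is

$$g(q)=\max_{r\in[0,1]^{\mathcal X}}\langle\nu_E-q,r\rangle=\|\nu_E-q\|. \tag{1}$$

Thus $g(\nu_\pi)$ is the largest loss in normalized return, relative to the expert, over all bounded rewards. The best safe gap at limit $d$ is

$$g^*(d)=\min\{g(\nu_\pi):J(\pi)\le d\}.$$

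Remark 2 covers regularized discriminators.

## 4 Imitation Learning at Every Prescribed Safety Level

Subsection 4.1 states the task, Subsection 4.2 gives the algorithm, and Subsection 4.3 presents the guarantees.

### 4.1 Problem Formulation

**Assumption 1.** The learner receives $N$ independent expert trajectories, whose laws may differ and need not be safe. Their empirical profile is $p$, and $\nu_E=\mathbf Ep$.

**Assumption 2.** The learner knows neither $P$ nor $c$. In each episode it runs a policy from $s_1$ and observes the visited triples and their costs.

A limit $d$ is *$\zeta$-feasible* if some policy satisfies $J(\pi)\le d-\zeta\mathbf 1$. The learner need not know that policy.

**The task.** The learner is given a set $\mathcal D\subseteq[0,1]^m$ of $B$ limits. The choice $\mathcal D=[0,1]^m$, with $B=\infty$, is allowed. After $K$ episodes it must supply a policy $\pi_d$ for every $\zeta$-feasible $d\in\mathcal D$, without further data.

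### 4.2 Frontier-LGAIL

Let $\epsilon,\zeta,\delta\in(0,1/2]$, and let $C$ be a sufficiently large absolute constant. Set

$$\alpha=\frac{\zeta\epsilon}{200},\quad \theta=\frac\zeta4,\quad L=\Big\lceil C\ln\frac{mSAH}{\alpha\delta}\Big\rceil,\quad k=\Big\lceil10\sqrt{\frac m{\zeta\epsilon}}\Big\rceil,\quad M=\min\{B,k^m\},$$

$$n_0=\Big\lceil\frac{20HL}\alpha\Big\rceil,\qquad W=\Big\lceil\frac{100H(S+m)}\alpha\Big\rceil,\qquad T=n_0W.$$

If $M>SA$, the algorithm explores and then plans in the empirical model, as described in Appendix A.6. For the rest of this subsection, suppose $M\le SA$.

**Anchors.** Let $\hat g(q)=\|p-q\|$ and $\Lambda=\{\lambda\in\mathbb R_+^m:\sum_i\lambda_i\le1\}$. Each training run has an *anchor* $z\in[-1,1]^m$ and targets

$$\Phi_z(q,v)=\theta\hat g(q)+\max_{\lambda\in\Lambda}\Big\{\lambda\cdot(v-z)-\frac\kappa2|\lambda|^2\Big\}. \tag{2}$$

If $B\le k^m$, take $\kappa=0$ and the anchors $d-32\alpha\mathbf 1$ for $d\in\mathcal D$. Otherwise take $\kappa=1$ and the centers of the $k^m$ congruent subcubes of $[-1,1]^m$. In either case there are $M$ anchors.

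**Shared table.** An exploration phase produces visit counts $n(x)$. Call $x$ *known* if $n(x)\ge n_0$. A *table* holds independent draws $\xi(x,1),\dots,\xi(x,n(x))$ from $P(\cdot|x)$ for each known $x$.

For known $x$ and each round $t\in[T]$, define

$$D(x)=\lceil T/n(x)\rceil\le W,\qquad f_t(x)=\xi\big(x,\lceil t/D(x)\rceil\big),\qquad \rho_t(x)=D(x)\lceil t/D(x)\rceil.$$

One entry serves a block of $D(x)$ rounds. It is read only after the last round $\rho_t(x)$ of that block.

**Policy update.** Given the policy $\pi_t$ and reward $R_t\in[0,1]^{\mathcal X}$ of round $t$, define for $u\ge t$ and $x=(h,s,a)$

$$Q_t^u(x)=\mathbb 1\{x\text{ known},\ \rho_t(x)<u\}\Big(\frac{R_t(x)}H+\sum_{a'}\pi_t(a'|h+1,f_t(x))\,Q_t^u(h+1,f_t(x),a')\Big). \tag{3}$$

The sum is omitted when $h=H$. The policy of round $u$ is

$$\pi_u(a|h,s)\propto\exp\Big(\frac1W\sum_{t<u}Q_t^u(h,s,a)\Big). \tag{4}$$

For a profile $q$, let $\pi[q](a|h,s)=q(h,s,a)/q(h,s)$, with an arbitrary choice where $q(h,s)=0$.

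**Algorithm 1 (Frontier-LGAIL).**

1. Explore for $K_0$ episodes as in Appendix A.2, with coverage level $\Gamma=\alpha/(620Hn_0)$.
2. Repeat the following $\lceil\log_2(2M/\delta)\rceil$ times.
   - Replay each exploration policy eight times. Form a table from the first $n(x)$ successors observed at each known $x$. Abort if there are too few.
   - For each anchor $z$, start from $r_1=0$ and $\lambda_1=0$, and perform these steps for $t=1,\dots,T$:
     - Run $\pi_t$ from (4) for one episode $(x_h^t)_h$, where $x_h^t=(h,s_h^t,a_h^t)$.
     - Set $q_t(h,s,a)=\mathbb 1\{s_h^t=s\}\pi_t(a|h,s)$ and $C_t=\frac1H\sum_hc(x_h^t)$.
     - Set $R_t=\frac12(1+\theta r_t-\lambda_t\cdot c)$.
     - Where $p(x)>0$, set $r_{t+1}(x)=\Pi_{[0,1]}\big(r_t(x)+(1-q_t(x)/p(x))/\sqrt{ST}\big)$. Elsewhere keep $r_{t+1}(x)=0$.
     - Set $\lambda_{t+1}=\Pi_\Lambda\big(\lambda_t+(C_t-z-\kappa\lambda_t)/(2\sqrt{mT})\big)$.
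   - For each run, store the *record* $(\bar q,\bar C)=\frac1T\sum_t(q_t,C_t)$.
3. Given $d$, minimize $\hat g(q)$ over $(q,v)$ in the convex hull of the records, subject to $v\le d-2\alpha\mathbf 1$. Return $\pi_d=\pi[q]$.

Here $\Pi$ denotes Euclidean projection. Equation (3) reads $R_t$ only at known triples, whose costs have been observed. Step 3 is a linear program.

### 4.3 Theoretical Analyses

**Definition 1.** The output is *$\epsilon$-optimal on $\mathcal D$* if, for every $\zeta$-feasible $d\in\mathcal D$,

$$J(\pi_d)\le d\qquad\text{and}\qquad g(\nu_{\pi_d})\le g^*(d)+\epsilon.$$

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold and $N\ge8(SA+L)/\epsilon^2$. Frontier-LGAIL uses*

$$K=\widetilde O\left(\frac{H^5}{\zeta^2\epsilon^2}\Big(SA+(S+m)\min\Big\{B,\ \big\lceil10\sqrt{m/(\zeta\epsilon)}\big\rceil^m,\ SA\Big\}\Big)\right)$$

*episodes and is $\epsilon$-optimal on $\mathcal D$ with probability at least $1-\delta$. The notation hides only a fixed power of $L$. The training time and the time per limit are polynomial in $S,A,H,m,1/\zeta,1/\epsilon$ and $\log(1/\delta)$.*

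**Theorem 2 (Lower bound).** *Let $S\ge6$, $A\ge2$, $m,B\ge1$, $H\ge2\log_2S+6$, $\epsilon\le2^{-11}$ and $\zeta\le1/(16H)$. There is a set $\mathcal D$ of at most $B$ limits with the following property. Any learner that uses at most $K$ episodes, and is $\epsilon$-optimal on $\mathcal D$ with probability at least $3/4$ on every instance, has*

$$K\ge c_0\,\frac S{\epsilon^2}\Big(A+\min\big\{B,\ (2^{11}m\epsilon)^{-m/2},\ SA\big\}\Big),$$

*where $c_0>0$ is an absolute constant. This holds even if the expert is deterministic and the learner knows $\nu_E$ and $c$.*

The lower bound also applies to any superset of $\mathcal D$, including $[0,1]^m$. For fixed $m$, $H=\lceil2\log_2S\rceil+6$ and $\zeta=1/(16H)$, the two theorems match up to logarithms. For example, with one cost, two actions and $S\ge\epsilon^{-1/2}$, one limit costs $\widetilde\Theta(S/\epsilon^2)$ episodes and all limits cost $\widetilde\Theta(S/\epsilon^{5/2})$.

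Appendices A and B contain the proofs. The upper bound has three main steps.

1. Reading table entries late keeps the value estimates unbiased, apart from truncation at unknown triples. Long delays occur only at triples that every policy rarely reaches.
2. The policy moves slowly, so the discriminator's regret depends on $S$ in place of $SA$.
3. The quadratic term in (2) makes the loss from using a nearby anchor quadratic in its distance. A mesh of order $\sqrt{\zeta\epsilon}$ is therefore enough.

For the lower bound, a strictly convex tradeoff forces different limits to use different transitions. Good imitation after each of these transitions requires learning order $S$ separate signs.

**Remark 1 (Training safety).** The LGAIL paper leaves safety during training open. Suppose a baseline with $J(\pi_b)\le d^{\rm tr}-\zeta\mathbf 1$ is known for a training limit $d^{\rm tr}$. Standard conservative mixing then applies. Run each requested policy with probability $\zeta$ and the baseline otherwise, repeating until the requested policy is drawn. Every episode's mixed policy has expected cost at most $d^{\rm tr}$, and the expected number of episodes is $K/\zeta$. The rate in $S,A,B$ and $\epsilon$ is unchanged.

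**Remark 2 (Regularized discriminators).** Replace (1) by $\max_{r\in\mathcal R}\{\langle\nu_E-q,r\rangle-\psi(r)\}$, with $\mathcal R\subseteq[0,1]^{\mathcal X}$ convex and compact and $\psi$ convex and continuous. In the inner product $\langle\cdot,\cdot\rangle$, the squared diameter of $\mathcal R$ is at most $SA$ and the squared norm of $p-q_t$ is at most $2$. Proximal gradient ascent started at a minimizer of $\psi$ therefore has regret at most $\sqrt{2SAT}$ (Duchi et al., 2010).

This bound replaces Lemma 4. The rest of the proof uses only the maximum representation, convexity and 1-Lipschitz continuity of the gap. Replace $S$ by $SA$ in $W$, and plan in the empirical model when $M>S$. The result is $K=\widetilde O\big(H^5(SA+m)\min\{M,S\}/(\zeta\epsilon)^2\big)$, which is the rate of Theorem 1 for bounded $A$.

## 5 Conclusion

One expert dataset is enough for every prescribed safety level. The required experience in the environment grows with the number of levels and saturates after $\min\{\epsilon^{-m/2},SA\}$ of them. Our bounds are tight in $S,A,B$ and $\epsilon$ for each fixed $m$. We have not determined the best powers of $H$ and $1/\zeta$, or whether the extra factor $A$ in Remark 2 is necessary.

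## A Proof of Theorem 1

### A.1 Basic Concepts

We use four standard facts. Each inequality in (F1) and (F2) fails with probability at most $e^{-L}$.

**(F1)** Let adapted variables $Z_1,\dots,Z_t$ take values in a set of size $b$ and have conditional laws $\mu_i$. Then
$$\Big\|\frac1t\sum_i(\delta_{Z_i}-\mu_i)\Big\|_1\le\sqrt{2(b+L)/t}.$$
This follows from Azuma–Hoeffding and a union bound over the $2^b$ sign vectors.

**(F2)** Let adapted $Y_i\in[0,1]$ have conditional means $\mu_i$, and fix $\eta\in(0,1]$. Then
$$\sum Y_i\le2\sum\mu_i+L,\qquad \sum Y_i\ge(1-\eta/2)\sum\mu_i-L/\eta.$$
Both follow from the conditional bound $\mathbf Ee^{tY_i}\le\exp((e^t-1)\mu_i)$.

**(F3)** Exponential weights on $A$ actions, with rate $1/W$ and gains in $[0,1]$, has regret at most $W\ln A+T/(8W)$ (Cesa-Bianchi & Lugosi, 2006).

**(F4)** Projected gradient ascent on concave gains, with step $\eta$ and gradients of norm at most $G$, has regret at most $|\lambda-\lambda_1|^2/(2\eta)+\eta G^2T/2$ against $\lambda$ (Zinkevich, 2003).

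For $x=(h,s,a)$, write $PU(x)=\sum_{s'}P(s'|x)U(h+1,s')$.

### A.2 Exploration

Divide the visits to each triple into stages of lengths $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$. Start with $Q\equiv1$. Put $U(h,s)=\max_aQ(h,s,a)$ and $U(H+1,\cdot)=0$. Let $U_i$ be this function at the start of episode $i$.

Each episode follows a greedy policy for $Q$. After an episode that completes a stage of length $\ell$ at $x=(h,s,a)$, update

$$Q(x)\leftarrow\min\Big\{Q(x),\ \frac1\ell\Big(HL+1+\sum_{i\text{ in the stage}}U_i(h+1,s^i_{h+1})\Big)\Big\}. \tag{5}$$

For a coverage level $\Gamma$, stop after $K_0$ episodes, where $K_0$ is the least positive integer with $72H^3SAL(1+\ln K_0)/K_0\le\Gamma$. Thus $K_0=\widetilde O(H^3SA/\Gamma)$.

**Lemma 1.** *Except with probability $HSAK_0e^{-L}$, every Markov policy satisfies*

$$\mathbf E_\pi\max_h\frac1{n(x_h)+1}\le\Gamma. \tag{6}$$

*Proof.* Let $Q,U$ be the final functions and put $\omega=1-1/(2H)$. Apply (F2) with $\eta=1/H$ to every stage of every triple. Since $U_i\ge U$, each candidate in (5) is at least $1/\ell+\omega PU(x)$. Hence

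$$Q(x)\ge\min\Big\{1,\ \frac1{n(x)+1}+\omega PU(x)\Big\}.$$

Let $\Psi(h,s)$ be the supremum over Markov policies of $\mathbf E[\max_{h'\ge h}(n(x_{h'})+1)^{-1}\mid s_h=s]$, with $\Psi(H+1,\cdot)=0$. Then

$$\Psi(h,s)\le\max_a\min\Big\{1,\ \frac1{n(x)+1}+P\Psi(x)\Big\}.$$

Backward induction gives $U(h,\cdot)\ge\omega^{H+1-h}\Psi(h,\cdot)$. Put $Z_h=\sum_iU_i(h,s_h^i)$. Since $\omega^H\ge1/2$, we obtain $\Psi(1,s_1)\le2Z_1/K_0$.

It remains to bound $Z_1$. We have $\ell_{j+1}\ge(1+1/(2H))\ell_j$, so a triple completes at most $3H(1+\ln K_0)$ stages. Its first stage contributes at most $H$ to $Z_h$. By greediness and (5), its stage $j+1$ contributes at most

$$(1+1/H)\Big(HL+1+\sum_{i\text{ in stage }j}U_i(h+1,s_{h+1}^i)\Big).$$

Summing over the triples of layer $h$ gives
$$Z_h\le(1+1/H)Z_{h+1}+13H^2SAL(1+\ln K_0).$$
As $Z_{H+1}=0$, it follows that $Z_1\le36H^3SAL(1+\ln K_0)$. ∎

**Lemma 2.** *A replay fails to fill its table with probability at most $2HSAe^{-L}$.*

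*Proof.* Let $\mu(x)$ be the sum of the occupancies of the $K_0$ exploration policies. By (F2), $n(x)\le2\mu(x)+L$. For known $x$ we have $n(x)\ge4L$, so $\mu(x)\ge n(x)/4$. The replay therefore has mean count at least $2n(x)$. By (F2) with $\eta=1/2$, its count is at least $\frac32n(x)-2L\ge n(x)$. ∎

For each replay, imagine drawing in advance an infinite independent sequence of successors for every triple. The $j$-th visit uses the $j$-th entry. We analyze the ideal algorithm that always receives the first $n(x)$ entries. Its tables have exactly the product law, and it agrees with Algorithm 1 unless a replay fails.

In Appendices A.3–A.5, we condition on the demonstrations and on an exploration outcome satisfying (6).

### A.3 Policy Learning from Stored Transitions

**Lemma 3.** *Suppose each $R_t\in[0,1]^{\mathcal X}$ is a function of $\pi_1,\dots,\pi_t$ and of randomness independent of the table. For every fixed Markov policy $\pi^*$,*

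$$\frac1T\,\mathbf E\sum_t\langle\nu_{\pi^*}-\nu_{\pi_t},R_t\rangle\le H\Big(\frac{\ln A}{n_0}+\frac1W+31n_0\Gamma\Big). \tag{7}$$

*Moreover, for every $(h,s)$ and every outcome,*

$$\sum_{t<T}\sum_a\big(\pi_{t+1}(a|h,s)-\pi_t(a|h,s)\big)_+\le15n_0. \tag{8}$$

*Proof.* **Stability.** The values $Q_t^u$ lie in $[0,1]$ and are nondecreasing in $u$. They vanish at $u=t$ and are constant for $u\ge t+W$. Call their final value $\hat Q_t$.

Fix $(h,s)$ and regard these quantities as vectors over actions. Define
$$G_u=\sum_{t<u}Q_t^u,\qquad \Delta_u=\sum_{t<u}(\hat Q_t-Q_t^u).$$
Then $0\le\Delta_u\le W$. For $t\le u<t+W$, we have $0\le G_u-G_t\le\Delta_t+(u-t)\le2W$. Therefore

$$\pi_u\le e^2\pi_t\qquad(t\le u<t+W). \tag{9}$$

The increment $I_u=G_{u+1}-G_u=\sum_{t\le u}(Q_t^{u+1}-Q_t^u)$ lies in $[0,W]$. Since $e^y\le1+2y$ on $[0,1]$, we have $\pi_{u+1}\le\pi_u(1+2I_u/W)$. Only terms with $u<t+W$ contribute to $I_u$. Using (9) and telescoping in $u$ gives
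$$\sum_u\pi_u\cdot I_u\le e^2\sum_t\pi_t\cdot\hat Q_t\le e^2T.$$
This proves (8), because $2e^2T/W\le15n_0$.

**Independence.** Let $\mathcal G_t$ be generated by all the external randomness and by the entries $\xi(x,j)$ with $jD(x)<t$. Induction using (3) and (4) shows that $\pi_t$ and $R_t$ are $\mathcal G_t$-measurable. Since $\rho_t(x)\ge t$, the successors $f_t(x)$ are independent of $\mathcal G_t$. They are also independent across triples.

In (3), the values at layer $h+1$ do not involve $f_t$ at layer $h$. Backward induction now identifies $\mathbf E[Q_t^u(x)|\mathcal G_t]$. It is the expected sum of $R_t/H$ along a true trajectory of $\pi_t$ from $x$, stopped just before the first triple that is unknown or has $\rho_t\ge u$.

Let $Q_t$ be the true action value of $\pi_t$ for $R_t/H$. Comparing the stopped sums along one trajectory yields

$$0\le Q_t(x)-\mathbf E[\hat Q_t(x)|\mathcal G_t]\le n_0\,\mathbf E_{x,\pi_t}\max_{x'}\frac1{n(x')+1}, \tag{10}$$

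$$\sum_{u>t}\mathbf E[\hat Q_t(x)-Q_t^u(x)|\mathcal G_t]\le2T\,\mathbf E_{x,\pi_t}\max_{x'}\frac1{n(x')+1}. \tag{11}$$

Here $x'$ ranges over the trajectory. For (10), an unknown triple has $n(x')+1\le n_0$. For (11), the two sums differ for at most $\max_{x'\text{ known}}(\rho_t(x')-t)$ values of $u$, and $\rho_t(x')-t\le T/n(x')\le2T/(n(x')+1)$.

**Regret.** The performance difference identity is

$$\langle\nu_{\pi^*}-\nu_{\pi_t},R_t\rangle=\sum_{h,s}\nu_{\pi^*}(h,s)\,(\pi^*-\pi_t)(\cdot|h,s)\cdot Q_t(h,s,\cdot).$$

Apply (10), and then (6) to the policy that follows $\pi^*$ through step $h$ and $\pi_t$ afterwards. This shows that replacing $Q_t$ by $\hat Q_t$ costs at most $n_0\Gamma$ in expectation, per layer and round.

Let $\tilde\pi_u\propto\exp(\sum_{t<u}\hat Q_t/W)$. At each $(h,s)$, (F3) gives
$$\sum_u(\pi^*-\tilde\pi_u)\cdot\hat Q_u\le W\ln A+T/(8W).$$
Also $\tilde\pi_u\le\pi_ue^{\Delta_u/W}\le\pi_u(1+2\Delta_u/W)$. By (9),

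$$\sum_u(\tilde\pi_u-\pi_u)\cdot\hat Q_u\le\frac2W\sum_u\pi_u\cdot\Delta_u\le\frac{2e^2}W\sum_t\pi_t\cdot\sum_{u>t}(\hat Q_t-Q_t^u).$$

Average over $s\sim\nu_{\pi^*}(h,\cdot)$. Apply (11), and then (6) to the policy that switches from $\pi^*$ to $\pi_t$ just before step $h$. The expectation is at most $4e^2T^2\Gamma/W\le30Tn_0\Gamma$. Summing the three bounds over layers proves (7). ∎

### A.4 Regret of the Discriminator

**Lemma 4.** *Every run satisfies*

$$\hat g(\bar q)\le\frac1T\sum_t\langle p-q_t,r_t\rangle+2\sqrt{S/T}+16S/W.$$

*Proof.* Put $\beta=1/\sqrt{ST}$. Fix a triple and a comparator $r\in[0,1]$, and suppress the triple in the notation. If $p=0$, the regret of this coordinate is nonpositive. Otherwise the update is a projected gradient step of size $\beta/p$, so

$$(p-q_t)(r-r_{t+1})\le\frac p{2\beta}\big[(r-r_t)^2-(r-r_{t+1})^2\big].$$

Summing over $t$ gives

$$\sum_t(p-q_t)(r-r_t)\le\frac p{2\beta}+p+\sum_tq_t(r_t-r_{t+1}).$$

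We have $0\le q_t\le\pi_t$ and $r_t-r_{t+1}+\beta\ge0$. Summation by parts, with $r_1=0$, therefore gives

$$\sum_tq_t(r_t-r_{t+1})\le\sum_t\pi_t(r_t-r_{t+1}+\beta)\le\sum_{t<T}(\pi_{t+1}-\pi_t)_++\beta\sum_t\pi_t.$$

Sum over triples, divide by $H$, and use (8). The regret against any $r\in[0,1]^{\mathcal X}$ is at most $1/(2\beta)+1+15Sn_0+\beta ST$. Maximizing over $r$ and dividing by $T$ finishes the proof. ∎

### A.5 Guarantees for One Run

Call a profile $q$ together with a vector $v$ *certified* if

$$\frac12\sum_{h<H}e_h(q)\le\alpha\qquad\text{and}\qquad\|v-\langle q,c\rangle\|_\infty\le\alpha,$$

where
$$e_h(q)=\sum_{s'}\Big|q(h+1,s')-\sum_{s,a}q(h,s,a)P(s'|h,s,a)\Big|.$$
Convex combinations of certified pairs are certified.

**Lemma 5.** *A record is certified except with probability $(H+2m)e^{-L}$. Every certified pair satisfies*

$$\|\nu_{\pi[q]}-q\|\le\alpha,\qquad\|J(\pi[q])-v\|_\infty\le2\alpha. \tag{12}$$

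*Proof.* Given the table, the earlier episodes and $s_h^t$, the law of $s_{h+1}^t$ is $\sum_{s,a}q_t(h,s,a)P(\cdot|h,s,a)$. Hence (F1) gives $e_h(\bar q)\le\sqrt{2(S+L)/T}$.

Given the table and the earlier episodes, both $C_t$ and $\langle q_t,c\rangle$ have mean $J(\pi_t)$. By Azuma–Hoeffding, each coordinate of $\bar C-\langle\bar q,c\rangle$ is at most $\sqrt{2L/T}$ in absolute value, except with probability $2e^{-L}$. Since $T\ge2000H^2(S+m)L/\alpha^2$, the record is certified.

The profiles $q$ and $\nu_{\pi[q]}$ have the same conditional action probabilities and the same first layer. Their $\ell_1$ distance in layer $h+1$ is thus at most their distance in layer $h$ plus $e_h(q)$. This proves the first part of (12). The second follows because $c$ takes values in $[0,1]^m$. ∎

**Lemma 6.** *Let $\Phi_z^*=\min_\pi\Phi_z(\nu_\pi,J(\pi))$. With probability at least $1/2$, a run with anchor $z$ satisfies*

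$$\Phi_z(\bar q,\bar C)\le\Phi_z^*+12\alpha. \tag{13}$$

*Proof.* The multiplier's gradients have norm at most $2\sqrt m$, so (F4) bounds its regret by $2\sqrt{mT}$. Define

$$F_t(\pi)=\theta\langle p-\nu_\pi,r_t\rangle+\lambda_t\cdot(J(\pi)-z)-\frac\kappa2|\lambda_t|^2.$$

The pair $(q_t,C_t)$ has conditional mean $(\nu_{\pi_t},J(\pi_t))$. Together with Lemma 4, this gives

$$\mathbf E\Phi_z(\bar q,\bar C)\le\frac1T\mathbf E\sum_tF_t(\pi_t)+2\sqrt{S/T}+16S/W+2\sqrt{m/T}.$$

Let $\pi^*$ be a Markov policy attaining $\Phi_z^*$. Then $F_t(\pi^*)\le\Phi_z^*$, and
$$F_t(\pi_t)-F_t(\pi^*)=2\langle\nu_{\pi^*}-\nu_{\pi_t},R_t\rangle.$$
The randomness of the run's episodes is independent of the table, so Lemma 3 applies. Substituting the parameters shows that $X=\Phi_z(\bar q,\bar C)-\Phi_z^*$ has $\mathbf EX\le\alpha$.

The function $\Phi_z$ is 1-Lipschitz in $q$ for $\|\cdot\|$ and in $v$ for $\|\cdot\|_\infty$. Thus $X\ge-2$ always, and (12) gives $X\ge-3\alpha$ for a certified record. Certification fails with probability at most $\alpha$. Hence $\mathbf EX_-\le5\alpha$ and $\mathbf EX_+\le6\alpha$. Markov's inequality proves (13). ∎

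### A.6 Proof of the Theorem

Let $\hat g^*$ be defined like $g^*$, with $\hat g$ in place of $g$. Applying (F1) to each layer of the demonstrations gives $\|p-\nu_E\|\le\epsilon/4$. It therefore suffices to find safe policies with $\hat g(\nu_{\pi_d})\le\hat g^*(d)+\epsilon/2$.

Fix a $\zeta$-feasible limit $d$ and a policy $\pi^\circ$ with $J(\pi^\circ)\le d-\zeta\mathbf 1$. Mixing an optimal policy with $\pi^\circ$ gives

$$\hat g^*(d-\tau\mathbf 1)\le\hat g^*(d)+\tau/\zeta\qquad(0\le\tau\le\zeta). \tag{14}$$

The number of concentration events used in the proof is polynomial in $mSAHL/(\alpha\delta)$. For large $C$, their total failure probability is at most $\delta/2$.

**Case $M\le SA$.** For a fixed anchor, the repetitions are conditionally independent. By Lemma 6, except with a further probability $\delta/2$, every anchor has a record satisfying (13). We work on this event, with all records certified. The rest of the argument is deterministic and holds for all $\zeta$-feasible $d\in\mathcal D$ at once.

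Put $d'=d-32\alpha\mathbf 1$. We claim that some $(q,v)$ in the convex hull of the records satisfies

$$\theta\hat g(q)+w\le\theta\hat g^*(d')+13\alpha,\qquad\text{where } w=\max_i(v_i-d_i')_+. \tag{15}$$

If $\kappa=0$, this follows from (13) at the anchor $d'$.

If $\kappa=1$, let $\pi^*$ attain $\hat g^*(d')$ and put $v^*=J(\pi^*)$. For any $\lambda\in\Lambda$, the point $v^*-\lambda$ lies in $[-1,1]^m$. Choose an anchor $z$ with $|v^*-\lambda-z|^2\le m/k^2\le2\alpha$. Its record $(q,v)$ from (13) satisfies

$$\theta\hat g(q)+\lambda\cdot(v-z)-\tfrac12|\lambda|^2\le\Phi_z(q,v)\le\theta\hat g^*(d')+\tfrac12|v^*-z|^2+12\alpha.$$

Completing the square gives

$$\theta\hat g(q)+\lambda\cdot(v-v^*)\le\theta\hat g^*(d')+\tfrac12|v^*-z-\lambda|^2+12\alpha\le\theta\hat g^*(d')+13\alpha.$$

The left side is convex in $(q,v)$ and linear in $\lambda$. By the minimax theorem, one point of the convex hull satisfies this bound for every $\lambda\in\Lambda$. Since $v^*\le d'$, this proves (15).

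By (12), $J(\pi[q])\le d'+(w+2\alpha)\mathbf 1$. Also $J(\pi^\circ)\le d'-(\zeta/2)\mathbf 1$. Mixing in $\pi^\circ$ with weight at most $2(w+2\alpha)/\zeta$ restores the limit $d'$. Therefore

$$\theta\hat g^*(d')\le\theta\hat g(q)+\theta\alpha+(w+2\alpha)/2.$$

Combining this with (15) gives $w\le30\alpha$. Thus $v\le d-2\alpha\mathbf 1$, and $(q,v)$ is feasible in Step 3. By (12), the returned policy is safe. By (12), (14) and (15),

$$\hat g(\nu_{\pi_d})\le\hat g^*(d)+\frac{32\alpha}\zeta+\frac{52\alpha}\zeta+\alpha\le\hat g^*(d)+\frac\epsilon2.$$

The number of episodes is
$$\widetilde O(K_0+MT)=\widetilde O\big((H^5SA+H^2(S+m)M)/\alpha^2\big).$$

**Case $M>SA$.** Explore with $\Gamma=\alpha^2/(H^2(S+L))$, which takes $\widetilde O(H^5S^2A/\alpha^2)$ episodes. Form the empirical model $\hat P$. Give unvisited triples arbitrary transitions and zero cost.

By (F1) and a union bound over triples and sample sizes,
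$$\|\hat P(\cdot|x)-P(\cdot|x)\|_1\le2\sqrt{(S+L)/(n(x)+1)}.$$
Let $\hat\nu_\pi$ and $\hat J(\pi)$ be the occupancy and cost in the empirical model. For every Markov policy, propagating errors through the layers and using (6) with Jensen's inequality gives

$$\|\hat\nu_\pi-\nu_\pi\|\le\frac12\sum_h\mathbf E_\pi\|\hat P(\cdot|x_h)-P(\cdot|x_h)\|_1\le H\sqrt{(S+L)\Gamma}=\alpha.$$

An unvisited triple is reached with probability at most $\Gamma$, so $\|\hat J(\pi)-J(\pi)\|_\infty\le2\alpha$.

Choose a Markov policy $\pi_d$ minimizing $\hat g(\hat\nu_\pi)$ subject to $\hat J(\pi)\le d-2\alpha\mathbf 1$. This is a linear program, and its solution is safe. Every Markov policy meeting the limit $d-4\alpha\mathbf 1$ is feasible for it. By (14), $\hat g(\nu_{\pi_d})\le\hat g^*(d)+4\alpha/\zeta+2\alpha\le\hat g^*(d)+\epsilon/2$.

In both cases, all updates and linear programs have polynomial size. ∎

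## B Proof of Theorem 2

The notation introduced in this appendix is local to it.

### B.1 The Environments

Set

$$\gamma=128\epsilon\le\tfrac1{16},\quad n=\lfloor(S-2)/2\rfloor,\quad \ell=2^{\lfloor\log_2(S-1)\rfloor},\quad h_0=2+\log_2\ell,\quad H'=H-h_0-1.$$

Then $n\ge S/4$, $\ell\ge S/2$ and $H'\ge H/2\ge h_0$.

The expert always plays action 1. At $s_1$, this action enters a chain that continues under every action until layer $h_0$. All other actions at $s_1$ enter a binary tree whose $\ell$ leaves lie in layer $h_0$. Within the tree, action 1 moves left and the others move right.

An *option* is either one of the $\ell A$ leaf–action pairs or the end of the chain, denoted $E$. Option $k$ has parameters $\chi_k\in[0,4]^m$, $f_k\in[0,1]$ and $\sigma_k\in\{-1,0,1\}^n$. Its cost is $\chi_k/4$, and all other costs are zero. Its transition law is

$$P\big((i,\pm)\,|\,k\big)=\frac{1\pm\gamma\sigma_{k,i}}{4n}\quad(i\in[n]),\qquad P(\mathrm{good}\,|\,k)=\frac{1-f_k}2,\qquad P(\mathrm{bad}\,|\,k)=\frac{f_k}2.$$

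For the expert's option, $\chi_E=4\cdot\mathbf 1$, $f_E=0$ and $\sigma_E=0$.

In layer $h_0+1$, action 2 at $(i,\pm)$ moves to $(i,\mp)$ or to bad, each with probability $1/2$. Every other triple after layer $h_0$ leaves the state unchanged.

If a policy chooses option $k$ with probability $w_k$, then

$$J(\pi)=\frac1{4H}\sum_kw_k\chi_k,\qquad Hg(\nu_\pi)=\sum_x\big(\nu_E(x)-\nu_\pi(x)\big)_+.$$

We call the terms of the last sum *deficits*.

### B.2 Each Limit Requires Its Own Signs

Let $M_0=\min\{B,\lceil(16m\gamma)^{-m/2}\rceil,\lfloor SA/4\rfloor\}$. From a grid of spacing $\sqrt{m\gamma}$ in $[1/4,1/2]^m$, choose distinct points $\chi_1,\dots,\chi_{M_0}$, with $\chi_1=\mathbf 1/4$. Assign them to $M_0$ leaf options, and give these options unknown signs $\sigma_j\in\{-1,1\}^n$.

The remaining leaf options, of which there is at least one, have $\chi_k=0$ and $\sigma_k=0$. For every leaf option, put $f_k=|\mathbf 1-\chi_k|^2/m$.

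Take $\mathcal D=\{d_j=\chi_j/(4H):j\in[M_0]\}$. A zero-cost option shows that every $d_j$ is $\zeta$-feasible. The costs and the law of the expert's trajectories do not depend on the signs.

For a policy $\pi$, define

$$\tau(i,\pm)=\sum_kw_k\Pr{}_\pi\big(a_{h_0+1}=2\mid\text{option }k,\ s_{h_0+1}=(i,\pm)\big).$$

These numbers can be computed from $\pi$ without knowing the signs. Indeed, the dynamics up to layer $h_0$ are known, and given the option, the next state is independent of the earlier history. Let $\hat\sigma_i(\pi)$ be a sign maximizing $\tau(i,\cdot)$.

**Lemma 7.** *Suppose $J(\pi)\le d_j$. Let $\mathrm{err}$ be the fraction of indices $i$ with $\hat\sigma_i(\pi)\ne\sigma_{j,i}$. Then*

$$g(\nu_\pi)-g^*(d_j)\ge\gamma\,\mathrm{err}/16.$$

*Proof.* **The price of other options.** Put $\bar w=1-w_j$, $\lambda=\frac2m(\mathbf 1-\chi_j)\ge0$ and
$$\Delta_k=f_k-f_j+\lambda\cdot(\chi_k-\chi_j).$$
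For a leaf option $k\ne j$, we have $\Delta_k=|\chi_k-\chi_j|^2/m\ge\gamma$. For the expert's option, $\Delta_E\ge\frac72-\frac9{16}\ge2+\gamma$. Safety means $\sum_kw_k\chi_k\le\chi_j$, so

$$\sum_kw_kf_k\ge f_j+\sum_kw_k\Delta_k\ge f_j+\gamma\bar w+2w_E. \tag{16}$$

**Deficits in one pair.** Call $(i,\sigma_{j,i})$ *heavy* and its partner *light*. Measure mass in units of $1/(4n)$, so the expert has mass 1 on each. In layer $h_0+1$, the policy has masses $1+b_i$ and $1-b_i$, where
$$b_i=\gamma\sum_kw_k\sigma_{k,i}\sigma_{j,i}\ge\gamma(1-2\bar w).$$
The pair's deficit in that layer is at least $b_i$.

Let $u$ and $v$ be the masses playing action 2 at the heavy and light states. In each of the last $H'$ layers, the pair's deficit is at least

$$(u-v/2-b_i)_++(b_i+v-u/2)_+. \tag{17}$$

Bound the first term below by half its argument and the second by its argument. This shows that (17) is always at least $b_i/2$.

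Now suppose $\hat\sigma_i(\pi)\ne\sigma_{j,i}$. Then
$$u\le(1+\gamma)\tau(\text{heavy})\le(1+\gamma)\tau(\text{light})\le\frac{1+\gamma}{1-\gamma}\,v\le2v.$$
In this case (17) is at least $b_i$.

**Summation.** Each of the first $h_0$ layers has deficit at least $1-w_E$. In each later layer, the good state has deficit at least $\frac12\sum_kw_kf_k$. Adding the pairs gives

$$Hg(\nu_\pi)\ge(1-w_E)h_0+\frac{H'+1}2\Big(\sum_kw_kf_k-\gamma\bar w\Big)+\frac\gamma4+\frac{H'\gamma}8(1+\mathrm{err}).$$

By (16) and $H'\ge h_0$,

$$Hg(\nu_\pi)\ge h_0+\frac{H'+1}2f_j+\frac\gamma4+\frac{H'\gamma}8(1+\mathrm{err}). \tag{18}$$

Consider the policy that takes option $j$ and plays action 2 with probability $\gamma/(1+\gamma)$ at the heavy states of layer $h_0+1$. Everywhere else after layer $h_0$, it plays action 1. This policy is safe at $d_j$, and $H$ times its gap equals the right side of (18) with $\mathrm{err}=0$. Subtracting and using $H'\ge H/2$ proves the lemma. ∎

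### B.3 Proof of the Theorem

**The cost of many limits.** Draw all $nM_0$ signs uniformly, and estimate $\sigma_j$ by $\hat\sigma(\pi_{d_j})$. When the learner succeeds, Lemma 7 shows that at most a fraction $1/8$ of the estimates is wrong. The expected fraction is therefore at most $1/8+1/4=3/8$.

Let $\mathbb P_\sigma$ be the law of the learner's observations and output. Let $\sigma^{ji}$ be $\sigma$ with entry $(j,i)$ reversed. The error probability for that entry is at least $\frac12\big(1-\mathbf E_\sigma\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{ji}})\big)$. Hence the total variation distance, averaged over $\sigma$, $j$ and $i$, is at least $1/4$.

Let $K_j$ count the episodes that use option $j$, so $\sum_jK_j\le K$. The chain rule gives

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{ji}})=\mathbf E_{\mathbb P_\sigma}[K_j]\cdot\frac\gamma{2n}\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}n\,\mathbf E_{\mathbb P_\sigma}[K_j].$$

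Pinsker's and Jensen's inequalities now give $1/4\le\sqrt{\gamma^2K/(nM_0)}$. Thus

$$K\ge\frac{nM_0}{16\gamma^2}. \tag{19}$$

**The cost of exploration.** Use the same layout and the limit $d_1=\mathbf 1/(16H)$. Give every leaf option $\chi_k=0$, $\sigma_k=0$ and $f_k=1/2$, except that one unknown option $k^*$ has $f_{k^*}=1/2-\gamma$. Safety now means $w_E\le1/16$. Counting deficits gives

$$Hg(\nu_\pi)\ge(1-w_E)\Big(h_0+\frac{H'+1}4\Big)-\frac{H'+1}2\gamma w_{k^*}.$$

Equality holds for the policy with $w_E=1/16$ and $w_{k^*}=15/16$ that plays action 1 on the chain and after layer $h_0$. A safe policy with $w_{k^*}\le1/2$ therefore has excess gap at least $7\gamma/64>\epsilon$. So a successful learner identifies $k^*$ as the unique option of weight above $1/2$.

Compare with the environment in which all leaf options have $f_k=1/2$. There, the probability of naming $k^*$, averaged over $k^*$, is at most $1/(\ell A)\le1/4$. The average total variation distance between this environment's law and the alternatives is thus at least $1/2$.

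Each use of $k^*$ contributes $-\frac14\ln(1-4\gamma^2)\le2\gamma^2$ to the KL divergence from this law to the alternative. Pinsker's and Jensen's inequalities give $1/2\le\sqrt{\gamma^2K/(\ell A)}$, so

$$K\ge\frac{\ell A}{4\gamma^2}. \tag{20}$$

Average (19) and (20), and substitute $n\ge S/4$, $\ell\ge S/2$ and $\gamma=128\epsilon$. This proves Theorem 2. ∎
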